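\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ns}{{n^*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}_n}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Multichannel Deconvolution with Long-Range Dependence:
An Elementary Derivation of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimax lower and upper bounds of Benhaddou, Kulik, Pensky and
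Sapatinas for multichannel deconvolution with dependent Gaussian errors, and give
a short, self-contained proof of both. All the lower bounds come from one
construction, in which a single wavelet is hidden in each of several groups, and
one application of the Cauchy--Schwarz inequality. The upper bounds for the block
thresholding estimator come from the triangle inequality and one exponential
moment. No packing lemma, Fano-type lemma, concentration theorem for Gaussian
processes or fourth moment is needed. The proof covers regular-smooth and
super-smooth convolutions, keeps the whole range of Besov parameters, and
reproduces every logarithmic factor. We also restore a factor missing from the
original condition on the threshold, and bound the aliasing error that the
original analysis neglects.

\medskip\noindent
{\bf AMS (2000) Subject Classifications:} 62G05 (primary), 62G08, 62C20 (secondary)

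\medskip\noindent
{\bf Keywords and Phrases:} aliasing, Besov spaces, block thresholding,
long-range dependence, Meyer wavelets, minimax rates, multichannel deconvolution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a real function $f\in L^2(T)$, $T=[0,1]$, is to be recovered from
the $n=NM$ observations
\begin{equation}\label{model}
y(u_l,t_i)=\int_T g(u_l,t_i-x)f(x)\,dx+\xi_{li},\qquad
l=1,\ldots,M,\quad i=1,\ldots,N .
\end{equation}
Here $t_i=i/N$, $N$ is a power of two, and the blurring functions $g(u_l,\cdot)$
are known, real, $1$-periodic and integrable on $T$. The vectors
$\bxi^{(l)}=(\xi_{l1},\ldots,\xi_{lN})$ are independent and centered Gaussian,
with covariance matrices $\bSigma^{(l)}$.

\medskip
{\bf Assumption A1}: All eigenvalues of $\bSigma^{(l)}$ lie in
$[K_1N^{2d_l},K_2N^{2d_l}]$, where $0\le d_l<1/2$ and the constants
$0<K_1\le K_2<\infty$ do not depend on $l$ or $N$.
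\medskip

Wavelet methods for problems of this kind go back to Donoho (1995). Johnstone,
Kerkyacharian, Picard and Raimondo (2004) treated periodic deconvolution with
Meyer wavelets, and Pensky and Sapatinas (2009, 2010) found the minimax rates in
model \eqref{model} for independent errors. Benhaddou, Kulik, Pensky and
Sapatinas (2013), hereafter BKPS, extended these rates to errors satisfying
Assumption A1. Their main result consists of a lower bound and an upper bound,
Theorems 1 and 2 of that paper. (We refer throughout to the arXiv version.) For
other long-memory deconvolution models, see Wishart (2013), Kulik, Sapatinas and
Wishart (2015) and Benhaddou (2026).

The lower bound in BKPS uses two families of test functions, the
Varshamov--Gilbert lemma, and a Fano-type lemma of Bunea, Tsybakov and Wegkamp
(2007). Benhaddou (2026) still follows this route. The upper bound uses second
and fourth moments of the empirical coefficients and the inequality of Cirelson,
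Ibragimov and Sudakov (1976), and then refers to Pensky and Sapatinas (2010) for
the risk calculation. In a related sequence model, Johnstone and Paul (2014)
obtain exact rates for a different estimator from the theory of complexity
penalties and of minimax risks over $\ell_p$-balls.

Our objective is to prove both theorems without these tools. Apart from the
basic properties of the Meyer basis, we use only the inequalities of H\"older
and Bessel and the integrals $\EE e^{t\zeta}=e^{t^2/2}$ and
$\EE e^{\zeta^2/4}=\sqrt2$ for a standard normal $\zeta$. For the lower bound, we
arrange wavelets of one level in groups of size $W$, pick one at random in each
group, and show that no procedure finds it with probability above $W^{-1/4}$.
Groups of size two give the dense rate, a single large group gives the sparse
rate, and the same two choices give the super-smooth rate. For the upper bound,
one inequality for a single block reduces the risk to a deterministic sum.

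The ingredients have precedents. Placing one spike in each group is the
independent blocks prior of Johnstone (2013), and treating one group at a time is
the idea of Assouad (1983). Our Cauchy--Schwarz step is a simple form of the
$\chi^2$ bound for multiple testing; see Guntuboyina (2011).
Lemma~\ref{lem:block} is a block oracle inequality in the spirit of Cai (1999),
and its pointwise step is a vector form of an argument of Delyon and Juditsky
(1996). Chesneau (2008) gives a general analysis of block thresholding that
covers deconvolution. Lemma~\ref{lem:var} reproves the variance calculation of
BKPS, and the division of the levels into three ranges is standard. What we
contribute is an arrangement in which these elementary steps suffice.

Section~\ref{sec:alg} recalls the estimator, and Sections~\ref{sec:lower}
and~\ref{sec:upper} state the two theorems. Section~\ref{sec:ex} gives two
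examples that explain how the original upper bound has to be read, and
Section~\ref{sec:disc} comments on the assumptions. All proofs are in
Section~\ref{sec:proofs}; the two theorems need only
Sections~\ref{sec:pl} and~\ref{sec:pu}.

\section{The Estimation Algorithm}
\label{sec:alg}

Write $\phi_m=\int_T\phi(t)e^{-2\pi\mathrm{i}mt}dt$ for the Fourier coefficients
of a function $\phi$, and $g_m(u_l)$ for those of $g(u_l,\cdot)$. Let
$\varphi_{jk}$ and $\psi_{jk}$, $0\le k<2^j$, be the periodized Meyer scaling
functions and wavelets, with Fourier coefficients $\varphi_{mjk}$ and
$\psi_{mjk}$. We use the following facts (Meyer (1992), Johnstone {\it et al.}
(2004)). For every $j_0\ge0$, the functions $\varphi_{j_0k}$ and $\psi_{jk}$,
$j\ge j_0$, form a real orthonormal basis of $L^2(T)$. Moreover,
$\varphi_{mjk}=0$ unless $|m|<2^{j+1}/3$, while $|\psi_{mjk}|\le 2^{-j/2}$ and
$\psi_{mjk}=0$ unless $m$ belongs to
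\[
C_j=\{m\in\mathbb{Z}:\ 2^j/3<|m|<2^{j+2}/3\},\qquad |C_j|=2^{j+1}.
\]
Denote the coefficients of $f$ in this basis by $a_{j_0k}$ and $b_{jk}$, and put
$b_j=(b_{jk})_{0\le k<2^j}$.

The estimator uses the wavelet levels $j_0\le j<J$, and hence only the
frequencies in $\cM=\{m:|m|<2^{J+1}/3\}$. Let
$y_m(u_l)=N^{-1}\sum_iy(u_l,t_i)e^{-2\pi\mathrm{i}mt_i}$ and
$z_{lm}=N^{-1/2}\sum_i\xi_{li}e^{-2\pi\mathrm{i}mt_i}$. Like Pensky and Sapatinas
(2009), BKPS identify discrete and continuous Fourier coefficients. Their upper
bound thus concerns the Fourier-domain model
\begin{equation}\label{fourier}
y_m(u_l)=g_m(u_l)f_m+N^{-1/2}z_{lm},\qquad m\in\cM,
\end{equation}
which is their equation (3.2). In it, the vectors $(z_{lm})_{m\in\cM}$ are
centered Gaussian and independent for different $l$, with
$z_{l,-m}=\overline{z_{lm}}$, and Assumption A1 takes the form
\begin{equation}\label{noise}
\EE\Big|\sum_{m\in\cM}v_mz_{lm}\Big|^2\le K_2N^{2d_l}\sum_{m\in\cM}|v_m|^2
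\qquad\text{for all complex }v_m .
\end{equation}
We prove the upper bound in this same model, for arbitrary $M$ and $N$.
Proposition~\ref{prop:alias} then carries it over to the exact model
\eqref{model}.

Define
\begin{equation}\label{fm}
\tau(m)=\frac1M\sum_{l=1}^MN^{-2d_l}|g_m(u_l)|^2,\qquad
\widehat f_m=\frac{1}{M\tau(m)}\sum_{l=1}^MN^{-2d_l}\,\overline{g_m(u_l)}\,y_m(u_l),
\end{equation}
and let $\widehat a_{j_0k}=\sum_m\widehat f_m\overline{\varphi_{mj_0k}}$ and
$\widehat b_{jk}=\sum_m\widehat f_m\overline{\psi_{mjk}}$. Cut the indices at
level $j$ into consecutive blocks $U_{jr}$ of length $L=\lfloor\ln n\rfloor$, the
last of which may be shorter. Put $B_{jr}=\sum_{k\in U_{jr}}b_{jk}^2$ and
$\widehat B_{jr}=\sum_{k\in U_{jr}}\widehat b_{jk}^{\,2}$. The estimator of BKPS is
\begin{equation}\label{est}
\hat f_n=\sum_k\widehat a_{j_0k}\varphi_{j_0k}
+\sum_{j=j_0}^{J-1}\sum_r\II(\widehat B_{jr}\ge\theta_j)
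\sum_{k\in U_{jr}}\widehat b_{jk}\psi_{jk},
\end{equation}
with $j_0$, $J$ and the thresholds $\theta_j$ specified in
Section~\ref{sec:upper}.

Throughout, $n$ is sufficiently large and $C$ stands for positive constants that
do not depend on $n$, $j$ or $f$. We write $x\asymp y$ if $x/y$ lies between two
such constants. The symbol $\|\cdot\|$ denotes the $L^2$-norm or the Euclidean
norm, and $\|\cdot\|_p$ the $\ell_p$-norm.

\section{Minimax Lower Bounds for the $L^2$-Risk}
\label{sec:lower}

For $1\le p,q\le\infty$ and $A>0$, let
\[
p'=\min(p,2),\qquad s'=s+1/2-1/p,\qquad s^*=s+1/2-1/p'=\min(s,s'),
\]
\[
B^s_{p,q}(A)=\Big\{f\in L^2(T):\ \|(a_{j_*k})_k\|_p
+\big\|\big(2^{js'}\|b_j\|_p\big)_{j\ge j_*}\big\|_q\le A\Big\}.
\]
The coarsest level $j_*$ may be either fixed or equal to the level $j_0$ of
Section~\ref{sec:upper}. The minimax risk is
$R_n=\inf_{\tilde f}\sup_{f\in B^s_{p,q}(A)}\EE\|\tilde f-f\|^2$, where
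$\tilde f$ ranges over all estimators based on \eqref{model}.

\medskip
{\bf Assumption A2}: There are constants $\nu_1,\nu_2,\lambda_1,\lambda_2\in\RR$,
$\alpha_1,\alpha_2\ge0$ and $K_3,K_4,\beta>0$, and numbers $\eps_n>0$ with
$\ns=n\eps_n\to\infty$, such that, for all $m$ and $n$,
\[
K_3\eps_n|m|^{-2\nu_1}(\ln|m|)^{-\lambda_1}e^{-\alpha_1|m|^\beta}
\le\tau(m)\le
K_4\eps_n|m|^{-2\nu_2}(\ln|m|)^{-\lambda_2}e^{-\alpha_2|m|^\beta}.
\]
(For $|m|\le1$, replace $|m|$ by $2$ in the two bounds.) Either
$\alpha_1=\alpha_2=0$ and $\nu_1=\nu_2=\nu>0$, which is the {\em regular-smooth}
case, or $\alpha_1\alpha_2>0$, which is the {\em super-smooth} case.
\medskip

We call the regular-smooth case {\em dense} if $\nu(2-p)<ps^*$, and {\em sparse}
otherwise. All cases follow from one non-asymptotic bound.

\begin{lemma}\label{lem:lower}
Let $j\ge\max(2,j_*)$ and $I_j=4K_1^{-1}n\max_{m\in C_j}\tau(m)$. Under
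Assumption A1,
\[
R_n\ge C\min\big(2^{-2js},\,2^j/I_j\big)\qquad\text{and}\qquad
R_n\ge C\min\big(2^{-2js'},\,j/I_j\big).
\]
\end{lemma}

\begin{theorem}[BKPS, Theorem 1]\label{th:lower}
Under Assumptions A1 and A2, if $s>\max(0,1/p-1/2)$, $1\le p,q\le\infty$ and
$A>0$, then
\[
R_n\ge
\begin{cases}
C\big((\ln\ns)^{\lambda_2}/\ns\big)^{\frac{2s}{2s+2\nu+1}}
 &\text{in the dense case},\\[2pt]
C\big((\ln\ns)^{1+\lambda_2}/\ns\big)^{\frac{s^*}{s^*+\nu}}
 &\text{in the sparse case},\\[2pt]
C(\ln\ns)^{-2s^*/\beta}&\text{in the super-smooth case}.
\end{cases}
\]
\end{theorem}

\section{Minimax Upper Bounds for the $L^2$-Risk}
\label{sec:upper}

The tuning is that of BKPS, with $j_0$ and $J$ rounded down to integers. In the
super-smooth case the estimator is linear, with
\begin{equation}\label{tune-super}
2^{j_0}=2^J=\frac{3}{8\pi}\Big(\frac{\ln\ns}{2\alpha_1}\Big)^{1/\beta}.
\end{equation}
(BKPS omit the subscript of $\alpha_1$ here.) In the regular-smooth case,
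\begin{equation}\label{tune-reg}
2^{j_0}=\ln\ns,\qquad 2^J=(\ns)^{1/(2\nu+1)},\qquad
\theta_j=\mu^2\,2^{2\nu j}j^{\lambda_1}\,\frac{\ln\ns}{\ns},
\end{equation}
and we require, for some $h_1,h_2\in(0,1)$, that
\begin{equation}\label{cond}
n^{-h_1}\le\eps_n\le n^{h_2},\qquad
\mu^2\ge\frac{24\,c_0}{1-h_1},\qquad\text{where}\quad
c_0=4^\nu(\ln2)^{\lambda_1}K_2/K_3 .
\end{equation}
In particular, $\ln\ns\asymp\ln n$. With $x_+=\max(x,0)$, set
\[
\varrho=
\begin{cases}
\dfrac{(2\nu+1)(2-p')}{p'(2s+2\nu+1)}&\text{if }\nu(2-p)<ps^*,\\[8pt]
(1-p/q)_+&\text{if }\nu(2-p)=ps^*,\\
0&\text{if }\nu(2-p)>ps^*.
\end{cases}
\]

Two lemmas contain all the probability that is needed.

\begin{lemma}\label{lem:var}
Let $\phi$ be a real function with $\phi_m=0$ for $m\notin\cM$. Under
\eqref{fourier} and \eqref{noise}, the variable
$\sum_m(\widehat f_m-f_m)\overline{\phi_m}$ is real and centered Gaussian, with
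variance at most $K_2n^{-1}\sum_m|\phi_m|^2/\tau(m)$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $\widehat b=b+z$, where $b$ is a fixed real vector of dimension at most $L$
and $z$ is centered Gaussian, with all eigenvalues of its covariance matrix at
most $\sigma^2$. If $\theta\ge16\sigma^2$, then
\[
\EE\big\|\widehat b\,\II(\|\widehat b\|^2\ge\theta)-b\big\|^2
\le9\min(\|b\|^2,\theta)+3\theta\,2^{L/2}e^{-\theta/(16\sigma^2)} .
\]
\end{lemma}

\begin{theorem}[BKPS, Theorem 2]\label{th:upper}
Consider the model \eqref{fourier}--\eqref{noise} under Assumption A2. Let
$\hat f_n$ be given by \eqref{est}, with \eqref{tune-super} in the super-smooth
case and \eqref{tune-reg}--\eqref{cond} in the regular-smooth case. If $s>1/p'$,
$1\le p,q\le\infty$ and $A>0$, then
$\sup_{f\in B^s_{p,q}(A)}\EE\|\hat f_n-f\|^2\le C\cE$, where
\[
\cE=
\begin{cases}
\big((\ln n)^{\lambda_1}/\ns\big)^{\frac{2s}{2s+2\nu+1}}(\ln n)^\varrho
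 &\text{in the dense case},\\[2pt]
\big((\ln n)^{1+\lambda_1}/\ns\big)^{\frac{s^*}{s^*+\nu}}(\ln n)^\varrho
 &\text{in the sparse case},\\[2pt]
(\ln\ns)^{-2s^*/\beta}&\text{in the super-smooth case}.
\end{cases}
\]
\end{theorem}

\begin{remark}{\rm
BKPS ask that $\mu$ satisfy their condition (5.8) with $\kappa=5$, which implies
\[
\mu^2\ge\frac{80\pi\,(2\pi/3)^{2\nu}(\ln2)^{\lambda_1}}{(1-h_1)K_3}.
\]
As printed, this is more restrictive than our condition on $\mu$ whenever
$K_2\le10$. However, $1/K_3$ should read $K_2/K_3$ there: the factor $K_2$ is
lost in the proof of their Lemma 3, and Example~\ref{ex:mu} shows that $\mu^2$
must grow in proportion to $K_2$. With this factor restored, their condition
implies ours for every $K_2$.}
\end{remark}

The next statement is a supplement to the results of BKPS. It shows that the
identification behind \eqref{fourier} is harmless when the grid is finer than the
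resolution of the estimator.

\begin{proposition}\label{prop:alias}
Suppose that $N>2^J$ and, in the super-smooth case, also that
$\alpha_2(N/2)^\beta\ge2\ln\ns$. Then Theorem~\ref{th:upper} holds with
\eqref{model} and Assumption A1 in place of \eqref{fourier} and \eqref{noise}.
\end{proposition}

\section{Illustrative Examples}
\label{sec:ex}

In both examples we take model \eqref{model} with $g_m(u_l)=1/\max(|m|,2)$,
independent errors of variance $K_1=K_2$, and $j_*=0$. Assumptions A1 and A2
then hold with $d_l=0$, $\nu=1$, $\lambda_1=\lambda_2=0$ and
$\eps_n=K_3=K_4=1$.

\begin{example}\label{ex:grid}{\rm
Without the convention \eqref{fourier}, some condition on $N$ is necessary. Let
$f(t)=cN^{-s}\sin(2\pi Nt)$. Its wavelet coefficients vanish unless $N\in C_j$,
and $|b_{jk}|\le cN^{-s}2^{-j/2}$, so $\pm f\in B^s_{p,q}(A)$ for a small
constant $c>0$. The blurred function is a multiple of $f$ and vanishes at every
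$t_i$. Thus $f$ and $-f$ generate the same data, and
$R_n\ge\|f\|^2=c^2N^{-2s}/2$. This is of larger order than $\cE$ if $N$ is a
small enough power of $n$.}
\end{example}

\begin{example}\label{ex:mu}{\rm
The constant $\mu$ must depend on $K_2$. Take $M=1$, $f=0$ and $j=J-1$. Then
$\EE\,\widehat b_{jk}^{\,2}=K_2n^{-1}\sum_mm^2|\psi_{mjk}|^2\ge K_24^j/(9n)$.
The loss on a block is
$\widehat B_{jr}\II(\widehat B_{jr}\ge\theta_j)\ge\widehat B_{jr}-\theta_j$, so
the risk is at least $(K_2/9-\mu^2-o(1))\,8^j/n$. Since $8^j\asymp n$, it does
not tend to zero if $\mu^2<K_2/9$.}
\end{example}

\section{Discussion}
\label{sec:disc}

The lower bound is short because the proof changes only one wavelet at a time.
It needs the information carried by individual wavelets, but nothing about the
correlations between their blurred and sampled versions. Bessel's inequality
bounds this information on average. The argument therefore applies directly to
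\eqref{model}, for any $M$ and $N$, and indeed for any design points $t_i$.

Theorem~\ref{th:lower} uses only the lower eigenvalue bound in Assumption A1,
and Theorem~\ref{th:upper} only the upper one. This distinction matters in
applications. The lower eigenvalue bound forces
$\mathrm{Var}(\xi_{li})\ge K_1N^{2d_l}$, so it fails as $N\to\infty$ for a fixed
stationary sequence with $d_l>0$, contrary to Lemma 1 of BKPS. We make no use of
that lemma; Assumption A1 is a hypothesis here, as it is in their two theorems.

The journal version of BKPS also considers sub-Gaussian errors. We note that
Lemma~\ref{lem:block} uses normality only through \eqref{expmoment} below. That
inequality holds whenever $\EE e^{v^Tz}\le e^{\sigma^2\|v\|^2/2}$ for all $v$:
as in Hsu, Kakade and Zhang (2012), put $v=\zeta/(\sqrt2\sigma)$ and integrate
over an independent standard normal vector $\zeta$.

\section{Proofs}
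\label{sec:proofs}

\subsection{Proof of the Minimax Lower Bounds for the $L^2$-Risk}
\label{sec:pl}

{\bf Proof of Lemma~\ref{lem:lower}.}
Multiply the observations in channel $l$ by $(\bSigma^{(l)})^{-1/2}$. The data
become a Gaussian vector in $\RR^n$ with identity covariance and mean $Hf$, where
$H$ is linear. The integral $\int_Tg(u_l,t_i-x)\psi_{jk}(x)dx$ is unchanged if
the frequencies outside $C_j$ are removed from $g(u_l,\cdot)$. By Bessel's
inequality, the sum over $k$ of its squares is therefore at most
$\sum_{m\in C_j}|g_m(u_l)|^2$. Assumption A1 now gives
\[
\sum_k\|H\psi_{jk}\|^2
\le\frac{N}{K_1}\sum_{l=1}^MN^{-2d_l}\sum_{m\in C_j}|g_m(u_l)|^2
=\frac{n}{K_1}\sum_{m\in C_j}\tau(m)\le2^{j-1}I_j .
\]
Hence we can choose $2^{j-1}$ of the $2^j$ indices $k$ so that
$\|H\psi_{jk}\|^2\le I_j$ for each of them.

Split the chosen indices into groups $G_1,\ldots,G_D$ of equal size $W\ge2$.
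Draw $k_r$ uniformly from $G_r$, independently for $r=1,\ldots,D$, and put
\[
f=\rho\sum_{r=1}^D\psi_{jk_r},\qquad
\rho^2=\min\Big(A^22^{-2js'}D^{-2/p},\ \frac{\ln W}{2I_j}\Big),\quad\rho>0 .
\]
Every such $f$ lies in $B^s_{p,q}(A)$. Given an estimator $\tilde f$, let
$\hat k_r$ be the first index that maximizes $\int_T\tilde f\psi_{jk}$ over
$k\in G_r$. If $\hat k_r\ne k_r$, the errors in the coefficients at $\hat k_r$
and $k_r$ differ by at least $\rho$, so their squares add up to at least
$\rho^2/2$. Thus
\begin{equation}\label{loss}
\|\tilde f-f\|^2\ge\frac{\rho^2}{2}\sum_{r=1}^D\II(\hat k_r\ne k_r).
\end{equation}

Fix $r$ and condition on the indices drawn in the other groups. Let $P_k$ be the
law of the data when $k_r=k$, and let $Q$ be their law when the $r$th term is
deleted from $f$. Then
$\Lambda_k=dP_k/dQ=\exp(v_k^TZ-\|v_k\|^2/2)$, where $v_k=\rho H\psi_{jk}$ and $Z$
is standard normal under $Q$. Hence
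$\EE_Q\Lambda_k^2=e^{\|v_k\|^2}\le W^{1/2}$. By the Cauchy--Schwarz inequality,
the conditional probability that $\hat k_r=k_r$ is
\[
\frac1W\sum_{k\in G_r}P_k(\hat k_r=k)=\frac1W\,\EE_Q\Lambda_{\hat k_r}
\le\frac1W\Big(\sum_{k\in G_r}\EE_Q\Lambda_k^2\Big)^{1/2}
\le W^{-1/4}\le2^{-1/4}.
\]
The maximal risk is at least the average risk, so \eqref{loss} yields
$R_n\ge(1-2^{-1/4})D\rho^2/2$. The choices $(W,D)=(2,2^{j-2})$ and
$(W,D)=(2^{j-1},1)$ give the two assertions. \done

\noindent
{\bf Proof of Theorem~\ref{th:lower}.}
In the regular-smooth case, put $\delta=(\ln\ns)^{\lambda_2}/\ns$. For
$j\asymp\ln\ns$, Assumption A2 gives $1/I_j\ge C\delta\,2^{2\nu j}$. Apply the
two bounds of Lemma~\ref{lem:lower} with, respectively,
\[
2^j\asymp\delta^{-1/(2s+2\nu+1)}\qquad\text{and}\qquad
2^j\asymp(\delta\ln\ns)^{-1/(2s'+2\nu)} .
\]
This gives $R_n\ge C\delta^{2s/(2s+2\nu+1)}$ and
$R_n\ge C(\delta\ln\ns)^{s'/(s'+\nu)}$. In the sparse case $p<2$, so $s'=s^*$.

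In the super-smooth case, $I_j\le C\ns\exp\{-\alpha_2(2^j/3)^\beta/2\}$. We can
therefore choose $j\ge j_*$ with $2^j\asymp(\ln\ns)^{1/\beta}$ and $I_j\le C$.
Lemma~\ref{lem:lower} then gives
$R_n\ge C2^{-2j\min(s,s')}\asymp(\ln\ns)^{-2s^*/\beta}$. \done

\subsection{Proof of the Minimax Upper Bounds for the $L^2$-Risk}
\label{sec:pu}

{\bf Proof of Lemma~\ref{lem:var}.}
By \eqref{fourier} and \eqref{fm}, the variable equals
\[
\frac{1}{M\sqrt N}\sum_{l=1}^MN^{-2d_l}
\sum_m\frac{\overline{g_m(u_l)\phi_m}}{\tau(m)}\,z_{lm}.
\]
It is real because the terms $m$ and $-m$ are conjugate. By independence of the
channels and \eqref{noise}, its variance is at most
\[
\frac{K_2}{M^2N}\sum_m\frac{|\phi_m|^2}{\tau(m)^2}
\sum_{l=1}^MN^{-2d_l}|g_m(u_l)|^2
=\frac{K_2}{n}\sum_m\frac{|\phi_m|^2}{\tau(m)} .
\tag*{$\Box$}
\]

\noindent
{\bf Proof of Lemma~\ref{lem:block}.}
Let $t=\sqrt\theta$ and $\Delta=\|\widehat b\,\II(\|\widehat b\|\ge t)-b\|$.
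Thresholding moves $\widehat b$ by at most $t$, so $\Delta\le\|z\|+t$. If
$\|z\|\ge t/2$, this gives $\Delta\le3\|z\|$. If $\|z\|<t/2$, it gives
$\Delta\le3t/2$; if moreover $\|b\|<t/2$, the block is discarded and
$\Delta=\|b\|$. In all cases,
\[
\Delta^2\le9\min(\|b\|^2,\theta)+9\|z\|^2\,\II(\|z\|^2\ge\theta/4).
\]
Put $X=\|z\|^2/(4\sigma^2)$ and $x=\theta/(16\sigma^2)\ge1$. Since $ue^{-u}$
decreases for $u\ge1$, the last term is at most $(9\theta/4)e^{X-x}$. In an
eigenbasis of its covariance matrix, $z$ has independent coordinates with
variances at most $\sigma^2$. Hence
\begin{equation}\label{expmoment}
\EE e^{X}\le2^{L/2},
\end{equation}
and the lemma follows. \done

\noindent
{\bf Proof of Theorem~\ref{th:upper}.}
Let $w_j=2^{js'}\|b_j\|_p$, so that $\|(w_j)_{j\ge j_0}\|_q\le A$. By H\"older's
inequality,
\begin{equation}\label{besov}
\|b_j\|\le\|b_j\|_{p'}\le w_j2^{-js^*},\qquad\text{and so}\qquad
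\sum_{j\ge i}\|b_j\|^2\le C2^{-2is^*}\quad(i\ge j_0).
\end{equation}
The risk is the sum of the mean squared errors of all the coefficients. By
Lemma~\ref{lem:var}, the scaling coefficients contribute at most
\[
V=K_2n^{-1}2^{j_0}\max_{|m|<2^{j_0}}1/\tau(m).
\]
In the super-smooth case, $e^{\alpha_1|m|^\beta}\le(\ns)^{1/2}$ for
$|m|<2^{j_0}$, so $V\le(\ns)^{-1/2+o(1)}$. The risk is then at most
$V+C2^{-2j_0s^*}\le C\cE$, as required. From now on we consider the
regular-smooth case, where $V\le(\ns)^{-1+o(1)}$.

\medskip\noindent
\underline{\bf Reduction to a deterministic sum}.
For $m\in C_j$ and $j\ge j_0$, we have $|m|<\frac43\,2^j$ and
$\ln|m|=(1+o(1))\,j\ln2$. Assumption A2 therefore gives
\[
\frac{K_2}{n\tau(m)}\le\sigma_j^2:=\frac{c_0\,2^{2\nu j}j^{\lambda_1}}{\ns}.
\]
Lemma~\ref{lem:var}, applied to $\phi=\sum_{k\in U_{jr}}v_k\psi_{jk}$ with
arbitrary real $v_k$, shows that $(\widehat b_{jk}-b_{jk})_{k\in U_{jr}}$ is a
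centered Gaussian vector whose covariance has eigenvalues at most $\sigma_j^2$.
By \eqref{cond},
\[
\frac{\theta_j}{16\sigma_j^2}=\frac{\mu^2\ln\ns}{16c_0}
\ge\frac{3\ln\ns}{2(1-h_1)}\ge\ln\ns+\frac L2 .
\]
So, by Lemma~\ref{lem:block}, the block $U_{jr}$ contributes at most
$9\min(B_{jr},\theta_j)+3\theta_j/\ns$. Since $2^{j_0}\asymp L$, level $j$ has at
most $C2^j/L$ blocks, and therefore
\begin{equation}\label{count}
\sum_{j_0\le j<i}\ \sum_r\theta_j\le C\,2^{(2\nu+1)i}\,i^{\lambda_1}/\ns
\qquad(i\ge j_0).
\end{equation}
Taking $i=J$, we see that the terms $3\theta_j/\ns$ add up to at most
$(\ns)^{-1+o(1)}$. Thus
\begin{equation}\label{oracle}
\EE\|\hat f_n-f\|^2\le(\ns)^{-1+o(1)}
+9\sum_{j=j_0}^{J-1}\sum_r\min(B_{jr},\theta_j)+\sum_{j\ge J}\|b_j\|^2 .
\end{equation}

\medskip\noindent
\underline{\bf Evaluation of the sum}.
Put $\delta=L^{\lambda_1}/\ns$ and $\gamma=p's^*-\nu(2-p')$, which has the same
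sign as $ps^*-\nu(2-p)$. Then $\cE=(\ns)^{-\eta+o(1)}$, where
\begin{equation}\label{eta}
\eta=\min\Big(\frac{2s}{2s+2\nu+1},\ \frac{2s^*}{2s^*+2\nu}\Big)
<\min\Big(1,\ \frac{2s^*}{2\nu+1}\Big).
\end{equation}
Indeed, the first entry is the smaller one exactly when $\gamma>0$, and the
inequality holds because $s^*>1/2$. In particular, the first term in
\eqref{oracle} is $o(\cE)$. Choose integers $j_1$ and $j_2$ with
\[
\delta\,2^{(2\nu+1)j_1}\asymp\cE\asymp2^{-2s^*j_2}.
\]
By \eqref{eta}, $j_1\asymp j_2\asymp L$ and $j_2\le J$. The levels $j<j_1$
contribute at most $C\cE$ to the double sum in \eqref{oracle}, by \eqref{count}.
The levels $j\ge j_2$, including all $j\ge J$, contribute at most $C\cE$, by
\eqref{besov}.

On the remaining levels, if there are any, $\theta_j\asymp L\delta\,2^{2\nu j}$.
We use $\min(B,\theta)\le B^{p'/2}\theta^{1-p'/2}$ and
$\sum_rB_{jr}^{p'/2}\le\|b_j\|_{p'}^{p'}$. By \eqref{besov}, these levels
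contribute at most a constant times
\[
S=(L\delta)^{1-p'/2}\sum_{j_1\le j<j_2}w_j^{p'}2^{-\gamma j}.
\]
It remains to show that $S\le C\cE$. For this we use the identities
\[
2\nu+1+\gamma=p'(2s+2\nu+1)/2,\qquad 2s^*-\gamma=(2-p')(s^*+\nu).
\]

If $\gamma>0$, then $2^{(2s+2\nu+1)j_1}\asymp L^{(2-p')/p'}/\delta$, and the
first identity gives
\[
S\le C(L\delta)^{1-p'/2}2^{-\gamma j_1}\asymp\delta\,2^{(2\nu+1)j_1}\asymp\cE .
\]

If $\gamma<0$, then $2^{-2(s^*+\nu)j_2}\asymp L\delta$, and the second identity
gives
\[
S\le C(L\delta)^{1-p'/2}2^{-\gamma j_2}\asymp2^{-2s^*j_2}\asymp\cE .
\]

If $\gamma=0$, then $p'=p$, and the second identity reads $1-p/2=s^*/(s^*+\nu)$.
The sum has at most $CL$ terms, so H\"older's inequality gives
\[
S\le C(L\delta)^{s^*/(s^*+\nu)}L^{(1-p/q)_+}\asymp\cE .
\tag*{$\Box$}
\]

\subsection{Proof of the Supplementary Statement in Section~\ref{sec:upper}}

{\bf Proof of Proposition~\ref{prop:alias}.}
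Since $N\ge2^{J+1}$, the vectors $N^{-1/2}(e^{-2\pi\mathrm{i}mt_i})_{i\le N}$,
$m\in\cM$, are orthonormal. Assumption A1 thus implies \eqref{noise}, and
Lemma~\ref{lem:var} holds with $\EE\widehat f_m$ in place of $f_m$. Apply
Lemma~\ref{lem:block} to each block with $b'=\EE\widehat b$ in place of $b$. Then
use the triangle inequality and
\[
\min(\|b'\|^2,\theta)\le2\min(\|b\|^2,\theta)+2\|b'-b\|^2 .
\]
By Bessel's inequality, the squared biases of all the empirical coefficients add
up to at most $\Gamma=\sum_{m\in\cM}|\EE\widehat f_m-f_m|^2$. The proof of
Theorem~\ref{th:upper} therefore bounds the risk by $C(\cE+\Gamma)$, and it
suffices to show that $\Gamma=o(\cE)$.

By \eqref{besov} and the frequency supports of the basis,
$\sum_{|m|\ge x}|f_m|^2\le Cx^{-2s^*}$ for $x\ge N/2$. Fix $\omega\in(1/2,s^*)$.
Summing over dyadic ranges gives
\[
\sum_{|m|\ge N/2}|m|^{2\omega}|f_m|^2\le CN^{2\omega-2s^*}.
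\]
In particular $\sum_m|f_m|<\infty$, so
$\EE y_m(u_l)=\sum_{k\in\mathbb{Z}}g_{m+kN}(u_l)f_{m+kN}$. Let $\Theta$ be the
supremum of $\tau(m')/\tau(m)$ over $m\in\cM$ and $|m'|\ge N/2$. Applying the
Cauchy--Schwarz inequality first in $l$ and then in $k$, we obtain
\[
\Gamma\le\Theta\sum_{m\in\cM}\Big(\sum_{k\ne0}|f_{m+kN}|\Big)^2
\le C\Theta N^{-2\omega}\sum_{|m|\ge N/2}|m|^{2\omega}|f_m|^2
\le C\Theta N^{-2s^*}.
\]
In the regular-smooth case, $|m|\le2^J\le|m'|$ and Assumption A2 give
$\Theta\le CJ^{\lambda_1-\lambda_2}$. Hence
$\Gamma\le(\ns)^{-2s^*/(2\nu+1)+o(1)}$, which is $o(\cE)$ by \eqref{eta}. In the
super-smooth case,
\[
\tau(m')\le C\eps_ne^{-\alpha_2|m'|^\beta/2}\le C\eps_n/\ns
\qquad\text{and}\qquad 1/\tau(m)\le\eps_n^{-1}(\ns)^{1/2+o(1)},
\]
so $\Gamma\le(\ns)^{-1/2+o(1)}=o(\cE)$. \done

\begin{thebibliography}{99}

\bibitem{As} Assouad, P. (1983). Deux remarques sur l'estimation.
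{\em C. R. Acad. Sci. Paris S\'er. I Math.}, {\bf 296}, 1021--1024.

\bibitem{B26} Benhaddou, R. (2026). Minimax estimation for simultaneous
deconvolution model in random design using wavelets. arXiv:2611.23439.

\bibitem{BKPS} Benhaddou, R., Kulik, R., Pensky, M. and Sapatinas, T. (2013).
Multichannel deconvolution with long-range dependence: a minimax study.
arXiv:1305.0274. Journal version: {\em J. Statist. Plann. Inference},
{\bf 148} (2014), 1--19.

\bibitem{BTW} Bunea, F., Tsybakov, A.B. and Wegkamp, M.H. (2007). Aggregation
for Gaussian regression. {\em Ann. Statist.}, {\bf 35}, 1674--1697.

\bibitem{Cai} Cai, T.T. (1999). Adaptive wavelet estimation: a block
thresholding and oracle inequality approach. {\em Ann. Statist.}, {\bf 27},
898--924.

\bibitem{Ch} Chesneau, C. (2008). Wavelet estimation via block thresholding: a
minimax study under $L^p$ risk. {\em Statist. Sinica}, {\bf 18}, 1007--1024.

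\bibitem{CIS} Cirelson, B.S., Ibragimov, I.A. and Sudakov, V.N. (1976). Norms of
Gaussian sample functions. {\em Lecture Notes in Math.}, {\bf 550}, 20--41.

\bibitem{DJ} Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators.
{\em Appl. Comput. Harmon. Anal.}, {\bf 3}, 215--228.

\bibitem{Do} Donoho, D.L. (1995). Nonlinear solution of linear inverse problems
by wavelet-vaguelette decomposition. {\em Appl. Comput. Harmon. Anal.}, {\bf 2},
101--126.

\bibitem{Gu} Guntuboyina, A. (2011). Lower bounds for the minimax risk using
$f$-divergences, and applications. {\em IEEE Trans. Inform. Theory}, {\bf 57},
2386--2399.

\bibitem{HKZ} Hsu, D., Kakade, S.M. and Zhang, T. (2012). A tail inequality for
quadratic forms of subgaussian random vectors. {\em Electron. Commun. Probab.},
{\bf 17}, no.~52.

\bibitem{Jo} Johnstone, I.M. (2013). {\em Gaussian Estimation: Sequence and
Wavelet Models}. Book manuscript, Stanford University.

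\bibitem{JKPR} Johnstone, I.M., Kerkyacharian, G., Picard, D. and Raimondo, M.
(2004). Wavelet deconvolution in a periodic setting. {\em J. Roy. Statist. Soc.
Ser. B}, {\bf 66}, 547--573.

\bibitem{JP} Johnstone, I.M. and Paul, D. (2014). Adaptation in some linear
inverse problems. {\em Stat}, {\bf 3}, 187--199.

\bibitem{KSW} Kulik, R., Sapatinas, T. and Wishart, J.R. (2015). Multichannel
deconvolution with long range dependence: upper bounds on the $L^p$-risk
$(1\le p<\infty)$. {\em Appl. Comput. Harmon. Anal.}, {\bf 38}, 357--384.

\bibitem{Me} Meyer, Y. (1992). {\em Wavelets and Operators}. Cambridge
University Press.

\bibitem{PS09} Pensky, M. and Sapatinas, T. (2009). Functional deconvolution in
a periodic setting: uniform case. {\em Ann. Statist.}, {\bf 37}, 73--104.

\bibitem{PS10} Pensky, M. and Sapatinas, T. (2010). On convergence rates
equivalency and sampling strategies in functional deconvolution models.
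{\em Ann. Statist.}, {\bf 38}, 1793--1844.

\bibitem{Wi} Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting
with long-range dependent errors. {\em J. Statist. Plann. Inference}, {\bf 143},
867--881.

\end{thebibliography}

\end{document}
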